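# A Simple Constant Factor Approximation Algorithm for the Storage Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the storage allocation problem (SAP) we are given a path with edge capacities and a set of tasks, each with a subpath, a demand and a weight. We seek a heaviest set of tasks that can be drawn as disjoint rectangles below the capacities, where only the vertical position of a rectangle may be chosen. Bar-Yehuda, Beder and Rawitz proved that SAP has a polynomial time $(9+\varepsilon)$-approximation algorithm. We give a short, self-contained proof of this theorem, with ratio $3+\varepsilon$. A greedy sweep shows that every task set that respects the capacities can be split into three parts, such that the subpaths in each part can be enlarged to a laminar family that still respects the capacities. A single dynamic program then finds a SAP solution that is nearly as heavy as any such part. The algorithm is deterministic, and its running time is polynomial in the input length and $1/\varepsilon$. It does not reach the best known ratio, $2+\varepsilon$, but it needs neither linear programming nor a distinction between small and large tasks.

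**Keywords** Approximation algorithms · Dynamic programming · Laminar families · Storage allocation · Unsplittable flow

## 1 Introduction

The input to the UNSPLITTABLE FLOW PROBLEM ON PATHS (UFPP) is a path $P=(V,E)$ whose $m$ edges have capacities $c_e\ge 0$, together with a set $J$ of $n$ tasks. By an *interval* we mean a nonempty set of consecutive edges. Task $j$ is described by an interval $I_j$, a demand $d_j>0$ and a weight $w_j\ge 0$. All numbers are rational. A set $S\subseteq J$ is a *UFPP solution* if, for each edge $e$, the tasks of $S$ whose intervals contain $e$ have total demand at most $c_e$.

The STORAGE ALLOCATION PROBLEM (SAP) has the same input, but each chosen task must also receive a position. A *SAP solution* is a pair $(S,h)$, where $S\subseteq J$ and $h$ assigns a *height* $h(j)\ge 0$ to each $j\in S$, such that

1. $h(j)+d_j\le c_e$ whenever $j\in S$ and $e\in I_j$, and
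2. the ranges $[h(i),h(i)+d_i)$ and $[h(j),h(j)+d_j)$ are disjoint whenever $i,j\in S$ are distinct and $I_i\cap I_j\neq\emptyset$.

In both problems the total weight of $S$ is to be maximized. One may think of the edges as time slots, and of a task as a request for a block of memory that cannot be moved while it is in use. The task set of a SAP solution is a UFPP solution, but some UFPP solutions admit no valid heights [9].

### 1.1 Related Work

For SAP with uniform capacities, Bar-Noy et al. [2] obtained ratio 7, and Bar-Yehuda et al. [3] gave a randomized algorithm with ratio $2+\varepsilon$. Both results rely on algorithms for DYNAMIC STORAGE ALLOCATION (DSA), where all tasks must be packed within a uniform capacity that is as small as possible. For DSA, Gergov gave a 5-approximation algorithm [10], and later showed that three times the maximum load is always enough capacity [11]. Buchsbaum et al. [6] showed that the factor tends to 1 as the demands become small relative to the load.

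For UFPP with arbitrary capacities, the ratio $7+\varepsilon$ of Bonsma et al. [5] was followed by ratio $2+\varepsilon$ [1] and by a PTAS [12].

The first constant ratio for SAP with arbitrary capacities, $9+\varepsilon$, is due to Bar-Yehuda, Beder and Rawitz [4]. They treat three classes of tasks separately. Small tasks require an LP-rounding theorem of Chekuri et al. [8] and, through [3], the DSA algorithm of [6]. Medium tasks require a shifting framework and a dynamic program whose exponent depends on $\varepsilon$. Large tasks require the rectangle packing algorithm of [5] and a coloring argument.

Mömke and Wiese [16] lowered the ratio to $2+\varepsilon$, again with separate techniques for small and large tasks. To our knowledge this is still the best polynomial time ratio for general SAP. They later obtained ratios below 2 for uniform capacities, and in quasi-polynomial time for quasi-polynomially bounded integer capacities [17]. As reported by Kar et al. [14], the full version of [16] also shows that a UFPP solution can be partitioned into at most 80 SAP solutions.

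### 1.2 Our Contribution

We reprove the main theorem of [4], with $3+\varepsilon$ in place of $9+\varepsilon$. The proof treats all tasks alike and invokes no earlier theorem.

If the task intervals form a laminar family, then heights are easy to find: put each task below the tasks whose intervals it contains. The same works if the intervals can be *enlarged* to a laminar family without exceeding any capacity, in which case we call the task set *nestable*. We show that every UFPP solution is a union of three nestable sets, and that an interval dynamic program can compete with the heaviest nestable set. The first statement also lowers the bound of 80 mentioned above to 3.

Several ingredients are borrowed. The closest earlier work is Gergov's [10, 11]. Our sweep is adapted from his approach to DSA, which places tasks greedily with limited overlap and then separates them by coloring. For uniform capacities, the partition into three SAP solutions should be credited to him. We add two observations. First, the sweep handles arbitrary capacities if it runs downwards and each edge starts at its own capacity. Second, a suitable coloring makes each color class nestable. The second observation is what allows us to optimize without first solving UFPP.

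The plan of coloring an optimal solution and searching for one color class by dynamic programming was used for large tasks in [5] and [4]. Dynamic programming over laminar families of boxes appears in [17], for uniform capacities. Indexing a table by rounded weights is the classical method for KNAPSACK [13].

### 1.3 Paper Organization

Section 2 defines nestable sets. Section 3 states the results and derives the main theorem from two statements, which are proved in Sects. 4 and 5. Section 6 extends the algorithm to rings, and Sect. 7 contains closing remarks.

## 2 Preliminaries

For $S\subseteq J$ we write $d(S)=\sum_{j\in S}d_j$, $w(S)=\sum_{j\in S}w_j$, and $S(e)=\{j\in S: e\in I_j\}$. The optimal values of the two problems satisfy $\mathrm{OPT}_{\mathrm{SAP}}\le \mathrm{OPT}_{\mathrm{UFPP}}$. A family of intervals is *laminar* if, of any two members that intersect, one contains the other.

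**Definition 1** A set $T\subseteq J$ is *nestable* if each $j\in T$ can be given an interval $W_j\supseteq I_j$, called its *window*, such that

(i) the windows form a laminar family, and

(ii) $d(\{j\in T: e\in W_j\})\le c_e$ for every $e\in E$.

Different tasks may have the same window. Every nestable set is a UFPP solution, but the converse fails. For example, take three edges of capacity 2 and four unit demand tasks with intervals $\{e_1\}$, $\{e_1,e_2\}$, $\{e_2,e_3\}$ and $\{e_3\}$. These intervals are not laminar, and none can be enlarged because all edges are saturated.

## 3 Statement of Results

The proof has a structural part and an algorithmic part.

**Theorem 1** *Every UFPP solution can be partitioned into three nestable sets, some of which may be empty.*

**Theorem 2** *Suppose that the weights are nonnegative integers with sum $U$. Then a SAP solution $(S,h)$ such that $w(S)\ge w(T)$ for every nestable set $T$ can be computed in time polynomial in the input length and $U$.*

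We prove them in Sects. 4 and 5. Together they give the main theorem, which contains Theorem 4 of [4].

**Theorem 3** *There is a deterministic algorithm that, given a SAP instance and $\varepsilon>0$, computes a SAP solution of weight at least $\mathrm{OPT}_{\mathrm{UFPP}}/(3+\varepsilon)$ in time polynomial in the input length and $1/\varepsilon$. In particular, it is a $(3+\varepsilon)$-approximation algorithm for SAP.*

*Proof* Discard each task $j$ with $d_j>\min_{e\in I_j}c_e$, since it belongs to no UFPP solution. If no task of positive weight remains, return the empty solution. Otherwise, the largest remaining weight $w_{\max}$ satisfies $0<w_{\max}\le \mathrm{OPT}_{\mathrm{UFPP}}$. Define

$$\eta=\frac13-\frac1{3+\varepsilon},\qquad K=\frac{\eta\, w_{\max}}{n},\qquad w'_j=\left\lfloor \frac{w_j}{K}\right\rfloor .$$

The weights $w'_j$ sum to at most $n^2/\eta=n^2(3+9/\varepsilon)$. Hence Theorem 2, applied to $w'$, yields a solution $(S,h)$ within the stated time. By Theorem 1 some nestable set $T$ has $w(T)\ge \frac13\mathrm{OPT}_{\mathrm{UFPP}}$. Therefore

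$$w(S)\ \ge\ K w'(S)\ \ge\ K w'(T)\ \ge\ w(T)-nK\ \ge\ \Big(\frac13-\eta\Big)\mathrm{OPT}_{\mathrm{UFPP}}\ =\ \frac{\mathrm{OPT}_{\mathrm{UFPP}}}{3+\varepsilon}. \qquad\square$$

For rings, where [4] obtains ratio $10+\varepsilon$, we prove the following in Sect. 6.

**Theorem 4** *For every $\varepsilon>0$, SAP on ring networks can be approximated within a factor of $4+\varepsilon$ in polynomial time.*

## 4 Partitioning into Nestable Sets

This section is devoted to Theorem 1. Fix a UFPP solution $S$. We first give every task of $S$ a window and a height, allowing overlaps, and then remove the overlaps by coloring. The construction is needed only for the analysis of our algorithm.

### 4.1 Hanging Tasks from the Capacities

Algorithm **Sweep** hangs a column of tasks from the top of each edge $e$. The *level* $r(e)$ marks the current bottom of this column. The algorithm maintains a set $A$ of *active* edges, and the other edges are called *retired*. Each iteration takes an active edge of highest level and either extends its column or retires it.

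**Algorithm 1: Sweep**$(S)$

1. $A\leftarrow E$, and $r(e)\leftarrow c_e$ for every $e\in E$. All tasks of $S$ are unplaced.
2. While $A\neq\emptyset$, choose $e\in A$ with maximum $r(e)$ and do one of the following.
   - If some unplaced task $j\in S$ satisfies $I_j\cap A=\{e\}$, then *place* one such task: let $W_j$ be the maximal interval whose only active edge is $e$, and set
   $$a(j)\leftarrow e,\qquad h(j)\leftarrow r(e)-d_j,\qquad r(e)\leftarrow h(j).$$
   - Otherwise, *retire* $e$ by removing it from $A$.

We call $a(j)$ the *anchor* of $j$. Note that $a(j)\in I_j\subseteq W_j$.

Each iteration places a task or retires an edge, so the algorithm terminates. The last active edge of $I_j$ cannot be retired while $j$ is unplaced. Since all edges are eventually retired, every task of $S$ is placed.

**Observation 1** *At any moment, the level of each retired edge is at least the level of each active edge.*

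*Proof* When an edge is retired, its level is the highest among the active edges. Its level never changes afterwards, and no level ever increases. □

Consequently each task fits below the capacities, even when it is stretched over its whole window.

**Lemma 2** *For every $j\in S$ we have $h(j)\ge 0$, and $h(j)+d_j\le c_f$ for all $f\in W_j$.*

*Proof* Let $e=a(j)$. All tasks anchored at $e$ belong to $S(e)$, so $h(j)\ge c_e-d(S(e))\ge 0$. Just before $j$ is placed, each $f\in W_j$ is either $e$ itself or retired. By Observation 1, at that moment $h(j)+d_j=r(e)\le r(f)\le c_f$. □

### 4.2 Coloring the Anchors

Call two distinct edges *neighbors* if at some moment both are active and no edge between them is active.

**Lemma 3** *The edges can be colored with three colors so that neighbors receive different colors.*

*Proof* Let $f$ be a neighbor of $e$ that is retired later than $e$. When $e$ is retired, $f$ is the nearest active edge on its left or on its right. So there are at most two such edges $f$. Color the edges greedily in reverse order of retirement (cf. [15]). At most two colors are forbidden at each step. □

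Fix such a coloring, and give each task the color of its anchor.

**Lemma 4** *Let $i,j\in S$ have the same color, where $i$ is placed before $j$. If $W_i\cap W_j\neq\emptyset$, then $W_i\subseteq W_j$ and $h(j)+d_j\le h(i)$.*

*Proof* Let $e=a(i)$ and $f=a(j)$, and consider the moment just before $j$ is placed. The set $W_i\cup W_j$ is an interval, and it contains no active edge other than $f$ and possibly $e$. If $e$ were active and different from $f$, then $e$ and $f$ would be neighbors of the same color. Hence either $e=f$ or $e$ is retired.

In both cases $f$ is the only active edge of $W_i\cup W_j$, so $W_i\subseteq W_j$ by the maximality of $W_j$. In both cases we also have $r(f)\le r(e)$, by Observation 1. The level of $e$ was set to $h(i)$ when $i$ was placed, and it has not increased since. Thus $h(j)+d_j=r(f)\le r(e)\le h(i)$. □

*Proof of Theorem 1* Let $T$ be one of the three color classes of $S$. Its windows form a laminar family by Lemma 4. Fix an edge $e$, and consider the tasks $j\in T$ with $e\in W_j$. Their ranges $[h(j),h(j)+d_j)$ are pairwise disjoint by Lemma 4, and they lie in $[0,c_e)$ by Lemma 2. Their total demand is therefore at most $c_e$, so $T$ is nestable. □

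Since $I_j\subseteq W_j$, the same argument shows that each color class, with the heights $h$, is a SAP solution.

## 5 The Dynamic Program

We turn to Theorem 2. In this section the weights are nonnegative integers with sum $U$, and we may assume that $U\ge1$. The variables $v,v_0,v_1,v_2$ range over $\{0,\dots,U\}$.

### 5.1 The Recurrence

For $X\subseteq J$, let $D(X,v)$ be the least total demand of a subset of $X$ with weight exactly $v$, or $\infty$ if there is no such subset. For a given $X$, these values and subsets attaining them are found in $O(nU)$ operations by the KNAPSACK recurrence

$$D(X\cup\{j\},v)=\min\{D(X,v),\ d_j+D(X,v-w_j)\}\qquad (j\notin X),$$

where the second term is omitted if $w_j>v$.

For an interval $Q$, let $J_Q=\{j\in J: I_j\subseteq Q\}$. A *split* of $Q$ is a partition of $Q$ into two intervals $Q_1$ and $Q_2$. It partitions $J_Q$ into $J_{Q_1}$, $J_{Q_2}$, and the set $X(Q_1,Q_2)$ of tasks in $J_Q$ whose intervals meet both parts.

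We define a table $\Pi$. Informally, $\Pi(Q,v)$ is the amount of space that we can keep free along the bottom of $Q$ while packing weight $v$ from $J_Q$ above it. For a single edge, let

$$\Pi(\{e\},v)=c_e-D(J_{\{e\}},v). \tag{1}$$

For $|Q|\ge2$, let

$$\Pi(Q,v)=\max\Big\{\min\{\Pi(Q_1,v_1),\,\Pi(Q_2,v_2)\}-D\big(X(Q_1,Q_2),v_0\big)\Big\}, \tag{2}$$

where the maximum is over all splits $(Q_1,Q_2)$ of $Q$ and all $v_0+v_1+v_2=v$. Entries may be negative or $-\infty$. Since $D\ge0$, induction on $|Q|$ gives

$$\Pi(Q,v)\le c_e\qquad\text{for every } e\in Q. \tag{3}$$

### 5.2 Analysis

We first show that nonnegative entries yield SAP solutions.

**Lemma 5** *If $\Pi(Q,v)\ge y\ge0$, then there is a SAP solution $(S,h)$ with $S\subseteq J_Q$ and $w(S)=v$ in which all heights are at least $y$.*

*Proof* We use induction on $|Q|$. If $Q=\{e\}$, take a set attaining $D(J_{\{e\}},v)$ and stack its tasks one on top of another, starting at height $y$. By (1) the stack ends at or below $c_e$.

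If $|Q|\ge2$, take a choice that attains the maximum in (2). Let $Y$ be a set attaining $D(X(Q_1,Q_2),v_0)$, and put $y'=y+d(Y)$. Then $\Pi(Q_k,v_k)\ge y'$ for $k=1,2$. By (3), every edge of $Q$ has capacity at least $y'$, so we can stack the tasks of $Y$ in the range $[y,y')$. By induction, for $k=1,2$ there is a solution of weight $v_k$ with tasks from $J_{Q_k}$ and heights at least $y'$. These two solutions use disjoint sets of edges, and both lie above the stack. The three task sets are disjoint, so together they form a SAP solution of weight $v_0+v_1+v_2=v$. □

Next we show that the table accounts for every nestable set.

**Lemma 6** *If $T$ is nestable, then $\Pi(E,w(T))\ge0$.*

*Proof* Extend the windows of $T$ to an inclusion-maximal laminar family $\mathcal L$ of intervals. By maximality, $\mathcal L$ contains $E$ and all single edges. Moreover, each $Q\in\mathcal L$ with $|Q|\ge2$ has a split into two members of $\mathcal L$. Indeed, the maximal members that are properly contained in $Q$ partition $Q$, and if there were more than two of them, then the union of the two leftmost could be added to $\mathcal L$.

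For $Q\in\mathcal L$ define

$$T_Q=T\cap J_Q,\qquad B_Q=\{j\in T\setminus J_Q:\ W_j\supseteq Q\}.$$

We prove by induction on $|Q|$ that

$$\Pi(Q,w(T_Q))\ge d(B_Q). \tag{4}$$

The lemma is the case $Q=E$.

If $Q=\{e\}$, then $T_Q$ and $B_Q$ are disjoint sets of tasks whose windows contain $e$. By (1) and Definition 1(ii), $\Pi(Q,w(T_Q))\ge c_e-d(T_Q)\ge d(B_Q)$.

Otherwise, split $Q$ into $Q_1,Q_2\in\mathcal L$ and let $Y=T\cap X(Q_1,Q_2)$. Then $T_Q$ is the disjoint union of $T_{Q_1}$, $T_{Q_2}$ and $Y$. The window of a task in $Y$ meets both $Q_1$ and $Q_2$. It is therefore contained in neither, so by laminarity it contains both. Hence each of $B_{Q_1}$ and $B_{Q_2}$ contains the two disjoint sets $Y$ and $B_Q$. By (2) and the inductive hypothesis,

$$\Pi(Q,w(T_Q))\ \ge\ \min\{d(B_{Q_1}),\,d(B_{Q_2})\}-d(Y)\ \ge\ d(B_Q),$$

which is (4). □

*Proof of Theorem 2* Compute $\Pi$ in order of increasing $|Q|$. There are $O(m^3)$ splits in total, and each takes $O(nU+U^3)$ arithmetic operations. Every finite entry is a capacity minus the demand of a set of tasks, so all numbers have polynomial length.

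Let $v^*$ be the largest $v$ with $\Pi(E,v)\ge0$. It exists by Lemma 6, because the empty set is nestable. The same lemma gives $v^*\ge w(T)$ for every nestable set $T$. If we record the maximizing choices in (2), then the proof of Lemma 5, with $Q=E$ and $y=0$, constructs a SAP solution of weight $v^*$ in polynomial time. □

## 6 SAP on Ring Networks

In the ring version, $P$ is replaced by a cycle and each task has two distinct end vertices. For each selected task, a solution chooses a height and one of the two routes between its end vertices. We apply the reduction used in [4], which goes back to Chakrabarti et al. [7]. It needs one external result: for every $\varepsilon>0$, KNAPSACK has a polynomial time $(1+\varepsilon)$-approximation algorithm [13].

*Proof of Theorem 4* Let $e$ be an edge of minimum capacity. We compute two solutions and return the heavier one. For the first, route every task so that it avoids $e$, and use Theorem 3 to find a $(3+\varepsilon/2)$-approximate solution $S_1$ on the resulting path. For the second, find a $(1+\varepsilon/2)$-approximate solution $S_2$ of the KNAPSACK instance with sizes $d_j$, profits $w_j$ and capacity $c_e$. Stacking $S_2$ from height 0 is feasible under any routing, because no capacity is smaller than $c_e$.

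In an optimal ring solution, the tasks that avoid $e$ form a SAP solution on the path, and the tasks that use $e$ form a KNAPSACK solution. The optimum is therefore at most

$$(3+\varepsilon/2)\,w(S_1)+(1+\varepsilon/2)\,w(S_2)\ \le\ (4+\varepsilon)\max\{w(S_1),w(S_2)\}. \qquad\square$$

## 7 Conclusion

One sweep and one recurrence suffice to approximate SAP within $3+\varepsilon$ under arbitrary capacities. Since the guarantee is measured against $\mathrm{OPT}_{\mathrm{UFPP}}$, the same algorithm is a $(3+\varepsilon)$-approximation algorithm for UFPP. The partition of Sect. 4 also shows that $\mathrm{OPT}_{\mathrm{UFPP}}\le 3\,\mathrm{OPT}_{\mathrm{SAP}}$ for every instance on a path.

Apart from the rounding of weights, the only loss in the analysis comes from keeping one of three color classes. We do not know whether, for some constant $\rho>1/3$, every UFPP solution contains a nestable set with a $\rho$ fraction of its weight. Such a bound would improve the ratio without any change to the dynamic program.
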